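# $\chi^2$-confidence sets for large groups without compatibility conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider confidence sets for a group of $q$ coefficients in a linear model with $p\ge n$ variables. The other coefficients are only assumed to have $\ell_1$-norm at most $R$ times the noise level, and their design may be any matrix with normalized columns. For fixed $R$, a single coefficient then has no root-$n$ pivot. We show that a large group does have one. In the range $q(1+R^2\log p)=o(n)$, there is an asymptotically $\chi^2$-distributed pivot with ellipsoids of classical size if and only if $q\gg R^4\log^2p$. The construction replaces the dual constraint of the multivariate square-root Lasso by a semidefinite one. Given running time $e^{O(D)}$, it succeeds when $R^4\log^2p\ll\min(q,D)$. We prove a matching lower bound for polynomials of degree $D$, and give reductions from sparse principal component analysis and from bipartite planted clique.

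## 1 Introduction

Consider the model $Y=X\beta^0+\epsilon$, where $X$ is a fixed $n\times p$ matrix with $p\ge n$, and $\epsilon\sim\mathcal N_n(0,\sigma_0^2I)$ with $\sigma_0$ unknown. A set $J$ of $q$ indices is given, and a confidence ellipsoid for $\beta_J^0$ is wanted. Nothing is assumed about $\beta_J^0$. Of the other coefficients we ask only that
$$\|\beta^0_{-J}\|_1\le R\sigma_0 .\tag{1}$$
The columns of $X_{-J}$ may be arbitrarily collinear, so $\beta^0_{-J}$ need not be estimable. The difficulty of the problem is measured by
$$\omega:=R^2\log p ,$$
which is the order of the squared standardized bias of a de-sparsified estimator of one coefficient.

For $q=1$, de-sparsifying is due to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). With $s$ non-zero coefficients and a compatibility condition, $R$ can be replaced by $s\sqrt{\log p/n}$. The method then works when $\omega=(s\log p)^2/n\to0$. Cai and Guo (2017) show that the bias cannot be avoided. Armstrong, Kolesár and Kwon (2020) work with bounds such as (1) and widen the interval to cover the bias.

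For groups, van de Geer and Stucky (2016) obtain a $\chi^2$-pivot from a multivariate square-root Lasso. Their remainder has squared length up to $q\omega$, so they need $\omega=o(q^{-1/2})$. They leave the size of the sets open. Mitra and Zhang (2016) exploit group sparsity; for ordinary sparsity their condition reads $\omega(1+q/\log p)\to0$. Lim et al. (2026) allow heteroskedastic errors and need $q\omega\to0$. Guo et al. (2021) test groups of any size when the design is well conditioned and $s\log p$ is at most of order $\sqrt n$. Meinshausen (2015) gives conservative bounds without design conditions. All the $\chi^2$ results above require $\omega\to0$, and none of them gains from a larger group.

We show that a larger group makes the problem easier, at a cost in computation. For an integer $t\ge1$ and $D:=t\log p$, we construct in time $e^{O(D)}$ an estimator $\hat b_J$ and a matrix $M$ such that $\|M(\hat b_J-\beta_J^0)\|_2^2/\hat\sigma^2$ is asymptotically $\chi^2_q$ as soon as
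$$\omega^2=o\big(\min\{q,D\}\big).\tag{2}$$
This is Theorem 1. The design enters through one computable number, which also controls the size of the ellipsoid. Theorem 2 shows that this number is asymptotically as good as the classical variance inflation factor whenever $X_J$ has a noise component of its own, whatever $X_{-J}$ may be. For fixed $R$, groups with $\log^2p\ll q\ll n/\log p$ therefore have asymptotically exact $\chi^2$-confidence sets, computable in quasi-polynomial time.

The condition on $q$ in (2) is necessary for any procedure, even for well-conditioned Gaussian designs (Theorem 3). The scale $D\asymp\omega^2$ is matched by a lower bound for polynomials of degree $D$ (Theorem 4). For general algorithms we have conditional lower bounds (Theorem 5). Computational barriers for a single dense linear functional are studied by Xie and Huang (2026).

Several ingredients are borrowed. Choosing scores by constrained optimization goes back to the papers on $q=1$. Certifying a sparse quadratic form by searching over small subsets comes from sparse PCA (d'Orsi et al., 2020; Ding et al., 2024). To free such a certificate from design conditions we use Maurey's sampling argument (Pisier, 1981), which Barman (2015) applied to bilinear optimization. Creating independence with auxiliary Gaussian noise is familiar from selective inference (Rasines and Young, 2023).

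Section 2 introduces the two building blocks and Section 3 the confidence sets. Section 4 bounds their size, and Section 5 treats exact sparsity. Section 6 has the lower bounds. A discussion follows in Section 7, and all proofs are collected in Section 8.

### 1.1 Notation

For a vector $v$ of any length, $\|v\|_n:=\|v\|_2/\sqrt n$. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\infty$ the largest absolute entry. The smallest eigenvalue is $\Lambda_{\min}$, and $\preceq$ is the semidefinite order. A non-central $\chi^2$-variable with non-centrality $\Lambda$ is written $\chi_q^2(\Lambda)$.

The quantities $p,q,R,t$ may depend on $n$. For a fixed design we assume that $X_J$ has rank $q$ and that $\|X_j\|_n\le1$ for $j\notin J$. Throughout, for a constant $K$,
$$n\le p\le n^K,\qquad q(1+\omega)=o(n).\tag{3}$$
The letters $c,C$ denote positive constants that depend only on quantities declared fixed. We write "w.h.p." for "with probability tending to one". All limits are uniform over the designs and parameters under consideration.

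## 2 The square-root Lasso and a semidefinite score matrix

### 2.1 The square-root Lasso

We use the estimator of Belloni, Chernozhukov and Wang (2011) twice, each time after a projection, with $\lambda_0:=8\sqrt{\log p/n}$. The following slow-rate bounds are standard. Their last part is a variant of the variance lemma of van de Geer and Stucky (2016).

**Lemma 1.** *Let $W$ have at most $p$ columns, each with $\|W_j\|_n\le1$, and let $\Pi$ be an orthogonal projection of rank $n-q$. Let $y=W\gamma^0+e$, with $e\sim\mathcal N(0,\sigma_0^2I)$ and $\|\gamma^0\|_1\le R\sigma_0$. Let $\hat\gamma$ minimize*
$$\|\Pi(y-W\gamma)\|_n+\lambda_0\|\gamma\|_1,\tag{4}$$
*and put $\delta:=\hat\gamma-\gamma^0$. Then w.h.p.*
$$\|\delta\|_1\le CR\sigma_0,\qquad \|\Pi W\delta\|_n^2\le C\sigma_0^2\sqrt{\omega/n},$$
$$\big|\,\|\Pi(y-W\hat\gamma)\|_n-\|\Pi e\|_n\big|\le C\sigma_0\sqrt{\omega/n}.$$

Take first $y=Y$ and $W=X_{-J}$, with $\Pi$ the projection on the orthogonal complement of the columns of $X_J$. Define $\hat\sigma^2:=\|\Pi(Y-X_{-J}\hat\gamma)\|_2^2/(n-q)$. Lemma 1 and (3) give
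$$\hat\sigma^2/\sigma_0^2=1+O_{\mathbb P}\big(\sqrt{(1+\omega)/n}\big)=1+o_{\mathbb P}(q^{-1/2}).\tag{5}$$

### 2.2 The score matrix

In its dual form, the multivariate square-root Lasso with penalty $\lambda$ maximizes ${\rm trace}(U^TX_J)$ over $n\times q$ matrices with $\|U\|\le1$ and $\|X_{-J}^TU\|_\infty\le\sqrt n\lambda$. This constraint allows the vectors $U^TX_j$, $j\notin J$, to point in a common direction, in which case their biases add up. We constrain $UU^T$ instead.

For $S\subset J^c$, let $P_S$ be the projection on the span of $\{X_j:j\in S\}$. For a symmetric $n\times n$ matrix $E$ put
$$\|E\|_{[t]}:=\max_{|S|,|S'|\le t}\|P_SEP_{S'}\| .$$
We take $t$ such that $D=t\log p\le\max(q,\log p)$, since (2) gains nothing from larger values. Fix a constant $A>0$ and set
$$\lambda_1:=A(q+\log p),\qquad\lambda_2:=A\sqrt{D(D+q)} .$$
Let $\mathcal U$ be the set of $n\times q$ matrices $U$ with $\|U\|\le1$ for which there is a symmetric $E$ with
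$$nUU^T\preceq\lambda_1I+E,\qquad\|E\|_{[t]}\le\lambda_2,\qquad\|E\|\le n .\tag{6}$$
With $Q:=X_J(X_J^TX_J)^{-1/2}$, let $\hat U$ attain
$$\hat c:=\max_{U\in\mathcal U}\ \Lambda_{\min}\big((U^TQ+Q^TU)/2\big)\in[0,1].\tag{7}$$

This is a semidefinite program with $O(n^2)$ variables and $O(p^{2t})$ matrix inequalities. Its feasible set is bounded and contains a ball of radius $1/n$ around zero. A feasible point within $1/n$ of the optimum can therefore be found in time $p^{O(t)}=e^{O(D)}$. Such a point serves equally well below.

**Lemma 2.** *For every design, every $U\in\mathcal U$ and every $\delta\in\mathbb R^{p-q}$,*
$$\|U^TX_{-J}\delta\|_2^2\le(\lambda_1+\lambda_2)\|X_{-J}\delta\|_n^2+\lambda_2\|\delta\|_1^2/t .$$

The factor of order $q$ multiplies only the prediction error, which can be made small without a compatibility condition. The $\ell_1$-error need not be small. Its factor is $\lambda_2/t=A\sqrt{1+q/D}\,\log p$, which decreases as $t$ grows.

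## 3 Confidence sets for the group

### 3.1 The construction

Fix $\nu\in(0,1)$, as small as desired, and put $U:=\sqrt{1-\nu}\,\hat U$. Draw $\xi\sim\mathcal N_q(0,I)$ independently of the data, and append $q$ artificial observations:
$$\tilde Y:=\begin{pmatrix}Y\\ \hat\sigma\xi\end{pmatrix},\qquad\tilde X:=\begin{pmatrix}X\\0\end{pmatrix},\qquad\tilde U:=\begin{pmatrix}U\\(I-U^TU)^{1/2}\end{pmatrix}.$$
The columns of $\tilde U$ are orthonormal. Let $\tilde\Pi$ be the projection on the orthogonal complement of the columns of $\tilde U$ and $\tilde X_J$. The initial estimator $\hat\beta_{-J}$ minimizes (4) with $(y,W,\Pi)=(\tilde Y,\tilde X_{-J},\tilde\Pi)$. It is chosen as a function of $\tilde\Pi\tilde Y$.

**Definition 1.** Suppose $\hat c>0$. The normalization matrix and the de-sparsified estimator are
$$M:=U^TX_J,\qquad\hat b_J:=M^{-1}\tilde U^T(\tilde Y-\tilde X_{-J}\hat\beta_{-J}).$$
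With $x_\alpha$ the upper $\alpha$-quantile of $\chi_q^2$, the pivot and the confidence set are
$$T(\beta_J):=\|M(\hat b_J-\beta_J)\|_2^2/\hat\sigma^2,\qquad\hat{\mathcal C}:=\{\beta_J:T(\beta_J)\le x_\alpha\}.$$

By (7), $\|\hat U^TQx\|_2\ge\hat c\|x\|_2$ for all $x$. Hence
$$M^TM\succeq(1-\nu)\,\hat c^2\,X_J^TX_J .\tag{8}$$
So $M$ is invertible. Moreover, $\hat{\mathcal C}$ fits inside a translate of the least squares ellipsoid for known $\beta^0_{-J}$, dilated by $1/(\hat c\sqrt{1-\nu})$. The construction does not use $R$.

### 3.2 The main result

**Theorem 1.** *Fix $c_0>0$. Let $X$ be any design with $\hat c\ge c_0$, and assume (1).*

*(i) Up to a change of the law of $\tilde Y$ by $o(1)$ in total variation,*
$$M(\hat b_J-\beta_J^0)/\sigma_0=N+{\rm rem},$$
*where $N\sim\mathcal N_q(0,I)$ is independent of ${\rm rem}$, and w.h.p.*
$$\|{\rm rem}\|_2^2\le C\omega\sqrt{1+q/D}+o(\sqrt q).\tag{9}$$

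*(ii) If (2) holds, then*
$$\sup_x\big|\mathbb P(T(\beta_J^0)\le x)-\mathbb P(\chi_q^2\le x)\big|\to0 .$$
*Moreover, for fixed $\alpha$ and uniformly in $\beta_J\in\mathbb R^q$,*
$$\mathbb P(\beta_J\in\hat{\mathcal C})=\mathbb P\Big(\chi_q^2\big(\|M(\beta_J-\beta_J^0)\|_2^2/\sigma_0^2\big)\le x_\alpha\Big)+o(1).$$

The remainder need not tend to zero. Because it is independent of $N$, it acts only as a non-centrality parameter, and it is enough that this is $o(\sqrt q)$. The last display shows that the associated test also has the usual power function.

## 4 The size of the confidence sets

By (8), it remains to bound $\hat c$ from below. Some assumption is needed, because $\beta_J^0$ is not identified if the columns of $X_J$ recur in $X_{-J}$. It suffices that $X_J$ contains noise of its own.

**Theorem 2.** *Let $X_{-J}$ be any fixed matrix, and let $X_J=B+Z\Psi^{1/2}$ for any fixed $n\times q$ matrix $B$ and positive definite $\Psi$. Suppose the rows $z_i$ of $Z$ are independent and centered, with $\mathbb EZ^TZ/n=I$. Suppose also that $z_i^Tx$ has sub-Gaussian norm at most $K$ for all unit vectors $x$. Put*
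$$\Sigma_J:=B^TB/n+\Psi,\qquad c_*^2:=\Lambda_{\min}\big(\Sigma_J^{-1/2}\Psi\Sigma_J^{-1/2}\big).$$
*If $A$ exceeds a constant depending only on $K$, then $\hat c\ge c_*-o_{\mathbb P}(1)$.*

Gaussian designs are covered by conditioning on $X_{-J}$, however singular its covariance is. Then $c_*^2=1-\varrho^2+o_{\mathbb P}(1)$, where $\varrho$ is the largest canonical correlation between the group and the other variables. The factor $1/(1-\varrho^2)$ is the largest variance inflation that least squares would suffer in low dimensions. No sparsity is required in the regression of $X_J$ on $X_{-J}$.

**Asymptotics.** Let $R$ be fixed and $c_*$ be bounded away from zero. If $\log^2p\ll q\ll n/\log p$, we may let $t/\log p$ tend to infinity arbitrarily slowly. The set $\hat{\mathcal C}$ then has coverage $1-\alpha+o(1)$. The test detects every alternative with $\|X_J(\beta_J-\beta_J^0)\|_2^2/\sigma_0^2\gg\sqrt q$, just as it would with $\beta^0_{-J}$ known.

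## 5 The case of exact sparsity

Suppose that $\beta^0_{-J}$ has support $S$ of size $s$, with entries of any magnitude. After projecting out $X_J$, the compatibility constant is
$$\phi^2:=\min\big\{s\|X_J\theta+X_{-J}\delta\|_n^2:\ \theta\in\mathbb R^q,\ \|\delta_S\|_1=1,\ \|\delta_{-S}\|_1\le3\big\}.$$

**Corollary 1.** *Theorem 1 holds without (1) if one sets $R:=s\sqrt{\log p/n}/\phi^2$.*

**Asymptotics.** If $\phi$ is bounded away from zero, condition (2) becomes
$$n\gg\frac{(s\log p)^2}{\sqrt{\min\{q,D\}}}.$$
In particular, the polynomial-time choice $t=1$ handles every group of size $o(n)$ under the one-coefficient condition $s\log p=o(\sqrt n)$.

## 6 Lower bounds

### 6.1 The group size

In addition to (3), we now assume $p\ge n^{1+\eta}\max(1,R^2)$ for a fixed $\eta>0$. Let $\mathcal G(R)$ be the class of models with the following properties:

- the rows of $X$ are i.i.d. centered Gaussian and independent of $\epsilon$;
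- their covariance matrix has all its eigenvalues in $[1/4,4]$;
- $\sigma_0\in[1/2,1]$, and (1) holds.

**Definition 2.** A *regular $\chi^2$-procedure* is a possibly randomized rule that returns a vector $\hat b$ and a $q\times q$ matrix $H$ with two properties, both uniform over $\mathcal G(R)$. The Kolmogorov distance between $\|H(\hat b-\beta_J^0)\|_2^2$ and $\chi_q^2$ tends to zero. The singular values of $H$ lie w.h.p. in $[\sqrt n/C,\,C\sqrt n]$ for some constant $C$.

**Theorem 3.** *A regular $\chi^2$-procedure on $\mathcal G(R)$ exists if and only if $R^4\log^2p=o(q)$.*

As in Cai and Guo (2017), the hard models correlate the variables of interest with a hidden set of nuisance variables. Put $m:=p-q$. Let $u\in\{0,1\}^m$ have $s$ ones, and let $w=(w_1,w_2)\in\mathbb R^q\times\mathbb R$. Under $\mathbb P_{w,u}$, the matrix $F:=(X_J,Y)$ has independent standard normal entries, and
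$$X_{-J}=Fwu^T+\text{independent standard normal noise}.\tag{10}$$
We write $\mathbb P_0$ when $w=0$. We check in Section 8.4 that $\mathbb P_{w,u}\in\mathcal G(R)$ if
$$s\|w\|_2^2\le1/4,\qquad s|w_2|\le R,\tag{11}$$
and that then
$$\beta_J^0=-\sigma_0^2\,s\,w_2w_1,\qquad\sigma_0^2\in[4/5,1].\tag{12}$$

### 6.2 The running time

A pivot is only specified at the true parameter, so it need not yield a powerful test directly. Two independent runs do yield one.

**Lemma 3.** *Let $q\to\infty$ and $h\to\infty$. Suppose a regular $\chi^2$-procedure on $\mathcal G(R)$ runs in time $\mathcal T$. Then there is a test on $2n$ observations, running in time $2\mathcal T+n^{O(1)}$, that distinguishes with vanishing errors between $\mathbb P_0$ and all $\mathbb P_{w,u}$ that satisfy (11) and $n\|\beta_J^0\|_2^2\ge h\sqrt q$.*

**Theorem 4.** *Let $\omega$ be bounded away from zero and let $D\ge1$ be arbitrary. There is a mixture $\mathbb P_1$ of models $\mathbb P_{w,u}$, each satisfying (11) and*
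$$n\|\beta_J^0\|_2^2\ge c\,\omega\sqrt{1+q/D},$$
*with the following property. Let $f$ be a function of $2n$ observations that is a polynomial of degree at most $D$ in $X_{-J}$, with coefficients depending arbitrarily on $F=(X_J,Y)$. On the event $\|F\|^2\le4n$, and uniformly in $f$,*
$$|\mathbb E_1(f\mid F)-\mathbb E_0(f\mid F)|\le o(1)\,{\rm Var}_0(f\mid F)^{1/2}.$$

The law of $F$ is the same under both hypotheses, and the event holds w.h.p. The separation in Theorem 4 equals the leading term of (9) up to a constant.

If $q\to\infty$ and $D=o(\omega^2)$, then by Lemma 3 a regular procedure solves a testing problem that polynomials of degree $D$ cannot separate. Degree $\log p$ is customarily read as polynomial time. If degree $D$ is likewise read as time $e^{O(D)}$, our running time is optimal. That reading is a heuristic; Theorem 4 itself concerns polynomials only.

For general algorithms we use reductions. Running time refers to real arithmetic with Gaussian random numbers; see Ma and Wu (2015) for discretization.

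The *bipartite planted clique conjecture* (Brennan and Bresler, 2020) concerns part sizes $N_1,N_2$ that are polynomial in one another, and $k_i=o(\sqrt{N_i})$. It implies that no polynomial-time test distinguishes, with vanishing errors, a uniformly random bipartite graph from one with a complete $k_1\times k_2$ subgraph planted at random.

**Theorem 5.** *Let $q\to\infty$, and suppose a regular $\chi^2$-procedure on $\mathcal G(R)$ runs in time $\mathcal T$.*

*(i) Let $R\ge1$, $q\le n^{2/3-\eta}$, and $h\to\infty$ with $h\le\log n$. Put*
$$\vartheta:=h/(R^2\sqrt q),\qquad s:=\lfloor R^2n^{1/2}q^{1/4}h^{-3/4}\rfloor,$$
*and suppose $s\le m$. From $q+1$ samples one can then distinguish $\mathcal N_m(0,I)$ from $\mathcal N_m(0,I+\vartheta uu^T)$, where $u\in\{0,1\}^m$ is unknown and has $s$ ones. The test has vanishing errors and runs in time $2\mathcal T+n^{O(1)}$.*

*(ii) Let $R\ge\log^2n$ and $n^\eta\le q\le n^{1-\eta}$. Under the bipartite planted clique conjecture, $\mathcal T$ is not polynomial in $n$.*

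For the sparse PCA problem in (i), the logarithm of the running time of subset search is of order $\log^2p/(\vartheta^2q)=\omega^2/h^2$. Since $h$ may grow arbitrarily slowly, a procedure with $\log\mathcal T=o(\omega^2)$ would improve on that search. In the setting of (ii) with $R=\log^2n$, our procedure runs in time $\exp(O(\log^{11}n))$.

## 7 Discussion

Compatibility conditions entered the theory of de-sparsifying because the $\ell_1$-error had to be small. For a large group it is enough that this error is bounded. The $\chi_q^2$-distribution absorbs a non-centrality of order $o(\sqrt q)$, and a score matrix can be chosen so that the biases from different nuisance variables do not line up. The computational cost lies in verifying that they do not.

The results have limits. The method is randomized and uses Gaussian errors to obtain independence. The program (7) is meant to show what is possible, and it is expensive for $t>1$. The condition $q\omega=o(n)$ in (3) is used for the variance estimate and for the first term in Lemma 2, and we make no claim beyond that range. Finally, the necessity of time $\exp(c\,\omega^2)$ for all algorithms is supported by Theorems 4 and 5 but is not proved.

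## 8 Proofs

### 8.1 Proofs for Section 2

**Proof of Lemma 1.** Put $r_0:=\|\Pi e\|_n$ and $\hat r:=\|\Pi(y-W\hat\gamma)\|_n$. By Gaussian tail bounds, w.h.p. $\sigma_0/2\le r_0\le2\sigma_0$ and
$$\|W^T\Pi e\|_\infty/n\le2\sigma_0\sqrt{\log p/n}\le\lambda_0r_0/2 .$$
On this event, convexity of the norm and the definition of $\hat\gamma$ give
$$-\lambda_0\|\delta\|_1/2\le\hat r-r_0\le\lambda_0(\|\gamma^0\|_1-\|\hat\gamma\|_1).\tag{13}$$
In particular $|\hat r-r_0|\le\lambda_0\|\delta\|_1$, and so
$$\|\Pi W\delta\|_n^2=\hat r^2-r_0^2+2e^T\Pi W\delta/n\le\lambda_0\|\delta\|_1\big(3r_0+\lambda_0\|\delta\|_1\big).\tag{14}$$
Inserting $\|\hat\gamma\|_1\ge\|\delta\|_1-\|\gamma^0\|_1$ in (13) yields $\|\delta\|_1\le4R\sigma_0$. The other two claims follow because $\lambda_0R=8\sqrt{\omega/n}\to0$. $\square$

**Proof of Lemma 2.** Let $\delta\ne0$ and $f:=X_{-J}\delta$. Consider the random vector that equals $\|\delta\|_1{\rm sign}(\delta_j)X_j$ with probability $|\delta_j|/\|\delta\|_1$. Let $g$ and $g'$ be independent averages of $t$ independent copies of it. Each lies in the span of at most $t$ columns, and
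$$\mathbb Eg=f,\qquad\mathbb E\|g\|_2^2\le\|f\|_2^2+n\|\delta\|_1^2/t .$$
With $E$ as in (6),
$$f^TEf=\mathbb E\,g^TEg'\le\lambda_2(\mathbb E\|g\|_2)^2\le\lambda_2\big(\|f\|_2^2+n\|\delta\|_1^2/t\big).$$
Now use $n\|U^Tf\|_2^2\le\lambda_1\|f\|_2^2+f^TEf$. $\square$

### 8.2 Proofs of the main result and its corollary

**Proof of Theorem 1.**

*Step 1: the artificial observations.* Given $Y$, the vector $\hat\sigma\xi$ has law $\mathcal N_q(0,\hat\sigma^2I)$. Its Kullback–Leibler divergence from $\mathcal N_q(0,\sigma_0^2I)$ is $q(x-1-\log x)/2$, where $x=\hat\sigma^2/\sigma_0^2$. By (5) this is $o_{\mathbb P}(1)$. By Pinsker's inequality, replacing $\hat\sigma\xi$ by $\sigma_0\xi$ changes the law of $\tilde Y$ by $o(1)$ in total variation.

All our statistics, including $\hat\sigma$, are functions of $\tilde Y$. We may therefore assume that
$$\tilde Y=\tilde X\beta^0+\tilde\epsilon,\qquad\tilde\epsilon\sim\mathcal N_{n+q}(0,\sigma_0^2I).$$
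With $\delta:=\hat\beta_{-J}-\beta^0_{-J}$ we have
$$M(\hat b_J-\beta_J^0)=\tilde U^T\tilde\epsilon-U^TX_{-J}\delta=:\sigma_0N+\sigma_0\,{\rm rem}.$$
Here $N$ is standard normal. The vector $\delta$ is a function of $\tilde\Pi\tilde\epsilon$, and $\tilde\Pi\tilde U=0$. So $N$ and ${\rm rem}$ are independent.

*Step 2: the prediction error.* For $f\in\mathbb R^n$, padded with $q$ zeros to give $\tilde f$,
$$\|(I-\tilde U\tilde U^T)\tilde f\|_2^2=\|f\|_2^2-\|U^Tf\|_2^2\ge\nu\|f\|_2^2 .$$
It follows that $(\tilde U,\tilde X_J)$ has rank $2q$, so that $\tilde\Pi$ has rank $n-q$. It also follows that
$$\|\tilde\Pi\tilde X_{-J}\delta\|_n^2\ge\nu\pi^2,\qquad\text{where }\ \pi:=\min_\theta\|X_J\theta+X_{-J}\delta\|_n .\tag{15}$$
By Lemma 1, w.h.p. $\pi^2\le C\sigma_0^2\sqrt{\omega/n}$ and $\|\delta\|_1\le CR\sigma_0$.

*Step 3: the remainder.* Put $\rho:=\|U^TX_{-J}\delta\|_2$ and $c_1:=c_0\sqrt{1-\nu}\le1$. Let $\theta$ attain the minimum in (15). By (8),
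$$c_1\|X_J\theta\|_2\le\|U^TX_J\theta\|_2\le\sqrt n\,\pi+\rho .$$
Hence $\|X_{-J}\delta\|_n\le(2\pi+\rho/\sqrt n)/c_1$, and Lemma 2 gives
$$\rho^2\le\frac{\lambda_1+\lambda_2}{c_1^2}\Big(8\pi^2+\frac{2\rho^2}{n}\Big)+\frac{\lambda_2}{t}\|\delta\|_1^2 .$$
Since $\lambda_2\le\sqrt2\lambda_1=o(n)$, the term in $\rho^2$ can be absorbed on the left. Thus w.h.p.
$$\|{\rm rem}\|_2^2\le C(q+\log p)\sqrt{\omega/n}+C\omega\sqrt{1+q/D}.$$
By (3), $q\sqrt{\omega/n}=o(\sqrt q)$ and $\sqrt{\omega/n}\,\log p\le\omega+(\log^2p)/n=\omega+o(1)$. This proves (i).

*Step 4: the distribution of the pivot.* The variable $\chi_q^2(\Lambda)$ is a Poisson$(\Lambda/2)$ mixture of the variables $\chi^2_{q+2j}$, and the density of $\chi_k^2$ is at most $C/\sqrt k$ for $k\ge2$. We use two consequences.

First, the derivative of $\mathbb P(\chi_q^2(\Lambda)\le x)$ in $\Lambda$ is minus the density of $\chi^2_{q+2}(\Lambda)$ at $x$. So the Kolmogorov distance between $\chi_q^2(\Lambda)$ and $\chi_q^2(\Lambda')$ is at most $C|\Lambda-\Lambda'|/\sqrt q$. Second, intervals of length $o(\sqrt q)$ have probability $o(1)$ under $\chi_q^2(\Lambda)$, uniformly in $\Lambda$. For $q=1$ this follows from the bounded normal density.

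Put $d:=M(\beta_J^0-\beta_J)/\sigma_0$ and $T_0:=\|N+{\rm rem}+d\|_2^2$. Then $T(\beta_J)=T_0\sigma_0^2/\hat\sigma^2$. Given ${\rm rem}$, the law of $T_0$ is $\chi_q^2(\Lambda)$ with $\Lambda=\|d+{\rm rem}\|_2^2$. Under (2), the bound (9) gives $\|{\rm rem}\|_2^2=o_{\mathbb P}(\sqrt q)$. By passing to subsequences, it suffices to treat two cases.

If $\|d\|_2^2=O(\sqrt q)$, then $\Lambda=\|d\|_2^2+o_{\mathbb P}(\sqrt q)$ and $T_0=O_{\mathbb P}(q)$. By (5), $T(\beta_J)=T_0+o_{\mathbb P}(\sqrt q)$. The two facts above show that the Kolmogorov distance between $T(\beta_J)$ and $\chi_q^2(\|d\|_2^2)$ tends to zero. This includes $d=0$.

If $\|d\|_2^2/\sqrt q\to\infty$, then $\Lambda/\sqrt q\to\infty$ in probability. Since $\chi_q^2(\Lambda)$ has mean $q+\Lambda$ and variance $2q+4\Lambda$, w.h.p. $T_0\ge q+\Lambda/2$. By (5) and $x_\alpha=q+O(\sqrt q)$, both probabilities in the last display of the theorem tend to zero. $\square$

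**Proof of Corollary 1.** Assumption (1) was used only to obtain $\|\delta\|_1\le CR\sigma_0$ in Lemma 1. Under exact sparsity, the right side of (13) is at most $\lambda_0(\|\delta_S\|_1-\|\delta_{-S}\|_1)$. Hence $\|\delta_{-S}\|_1\le3\|\delta_S\|_1$.

In both applications of Lemma 1 we then have $\|\Pi W\delta\|_n^2\ge\nu\phi^2\|\delta\|_1^2/(16s)$, using (15) for the second. Since $s\lambda_0/\phi^2=8R$, inequality (14) gives
$$\|\delta\|_1\le(128R/\nu)\big(3r_0+\lambda_0\|\delta\|_1\big).$$
As $\lambda_0R\to0$, the required bound follows. $\square$

### 8.3 Proof for Section 4

**Proof of Theorem 2.** We show that $U_0:=Z/\|Z\|$ is feasible and well aligned with $X_J$.

*Alignment.* Write $V:=X_J\Sigma_J^{-1/2}=B_0+Z\Gamma$, where $\Gamma:=\Psi^{1/2}\Sigma_J^{-1/2}$ and $B_0^TB_0/n+\Gamma^T\Gamma=I$. The inequalities of Bernstein and Hoeffding, applied on a $1/4$-net of the unit sphere in $\mathbb R^q$, give
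$$\|Z^TZ/n-I\|+\|Z^TB_0/n\|=O_{\mathbb P}(\sqrt{q/n})=o_{\mathbb P}(1).$$
So $V^TV/n=I+o_{\mathbb P}(1)$ and $Z^TV/n=\Gamma+o_{\mathbb P}(1)$ in operator norm. The matrices $V$ and $Q$ have the same column space, and the smallest singular value of $\Gamma$ is $c_*$. Therefore the smallest singular value of $U_0^TQ$ is $c_*+o_{\mathbb P}(1)$.

The set $\mathcal U$ is invariant under right multiplication by orthogonal matrices. One such multiplication makes $U_0^TQ$ symmetric and positive semidefinite. It remains to show that $U_0\in\mathcal U$ w.h.p.

*A moment bound.* Write $\|\cdot\|_{L_d}$ for the $d$-th moment norm. Let $\zeta\in\mathbb R^q$ be a random vector whose unit projections have sub-Gaussian norm at most $C$. A $1/2$-net with at most $5^q$ points gives, for $d\ge1$,
$$\big\|\,\|\zeta\|_2\big\|_{L_d}\le\big\|\,\|\zeta\|_2\big\|_{L_{d+q}}\le2\cdot5^{q/(d+q)}\,C\sqrt{d+q}\le C\sqrt{d+q}.\tag{16}$$

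Let $E_0$ be $ZZ^T$ with its diagonal set to zero. Fix a unit vector $x\in\mathbb R^n$ and put $y_i:=x_iz_i$. The sum $\zeta:=\sum_iy_i$ is sub-Gaussian in the above sense. Let $\zeta'=\sum_iy_i'$ be an independent copy.

We decouple as in Vershynin (2018, Section 6.1). For a uniformly random subset $I$ of $\{1,\dots,n\}$,
$$x^TE_0x=\sum_{i\ne j}y_i^Ty_j=4\,\mathbb E_I\Big(\sum_{i\in I}y_i\Big)^T\Big(\sum_{j\notin I}y_j\Big).$$
For fixed $I$, the last inner product has the law of the conditional expectation of $\zeta^T\zeta'$ given $(y_i)_{i\in I}$ and $(y_j')_{j\notin I}$. By Jensen's inequality, conditioning on $\zeta'$, and (16),
$$\|x^TE_0x\|_{L_d}\le4\|\zeta^T\zeta'\|_{L_d}\le C\sqrt{d(d+q)} .$$
Taking $d=\lceil D\rceil$ in Markov's inequality, with a larger $C$, we get
$$\mathbb P\big(|x^TE_0x|>C\sqrt{D(D+q)}\big)\le p^{-5t}.$$

*Feasibility.* There are at most $p^{2t}$ pairs $(S,S')$ of non-empty sets of size at most $t$. For each pair, take a $1/4$-net of the unit sphere in the span of $\{X_j:j\in S\cup S'\}$, with at most $9^{2t}$ points. The norm $\|P_SE_0P_{S'}\|$ is at most twice the maximum of $|x^TE_0x|$ over this net. Hence $\|E_0\|_{[t]}\le C\sqrt{D(D+q)}$, except with probability $(81/p^3)^t\to0$.

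By (16) with $d=\log n$, w.h.p. $\max_i\|z_i\|_2^2\le C(q+\log p)$. Also $\|Z\|^2\ge n/2$ w.h.p. With $E:=nE_0/\|Z\|^2$, we obtain for large $A$ that
$$nU_0U_0^T=\frac{n}{\|Z\|^2}\,{\rm diag}(\|z_i\|_2^2)+E\preceq\lambda_1I+E,\qquad\|E\|_{[t]}\le\lambda_2 .$$
Finally, both $ZZ^T$ and its diagonal lie between $0$ and $\|Z\|^2I$, so $\|E\|\le n$. $\square$

### 8.4 Proofs for Section 6

**The planted models.** Under (10), the log-density of one observation $(x_J,x_{-J},y)$ depends on $y$ through
$$-\tfrac12(1+sw_2^2)y^2+y\big(w_2u^Tx_{-J}-sw_2w_1^Tx_J\big).$$
So the linear model holds with $\sigma_0^2=1/(1+sw_2^2)$, with $\beta^0_{-J}=\sigma_0^2w_2u$, and with $\beta_J^0$ as in (12).

The observation is the image of a standard normal vector under a linear map at distance $\sqrt s\|w\|_2$ from the identity. Under (11), its covariance therefore has eigenvalues in $[1/4,9/4]$. Also $\|\beta^0_{-J}\|_1\le R\sigma_0$. Hence $\mathbb P_{w,u}\in\mathcal G(R)$.

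**Proof of Theorem 4.** Put $\tau:=\min(1,\sqrt{D/q})$ and $\kappa:=\eta/(32K)$. Choose
$$w_2:=\sqrt{\kappa\log p/n},\qquad w_1:=\tau^{-1/2}w_2\,v,\qquad s:=\lfloor R/w_2\rfloor .$$
Here $v$ is uniform on the unit sphere of $\mathbb R^q$. Independently, $u$ is uniform among the vectors in $\{0,1\}^m$ with $s$ ones.

Since $\omega$ is bounded away from zero, $s\to\infty$. Since $\tau^{-1}\le\sqrt q$,
$$s\|w\|_2^2\le2Rw_2/\tau\le2\sqrt{\kappa q\omega/n}\to0 .$$
So (11) holds. By (12), $n\|\beta_J^0\|_2^2\ge c\,\omega/\tau\ge c\,\omega\sqrt{(1+q/D)/2}$. The lower bound on $p$ gives $s^2/m\le n^{-\eta}$ for large $n$.

Consider a random signal $\mathsf S$ observed in standard Gaussian noise. The projection of the likelihood ratio on the polynomials of degree at most $D$ has squared norm $\sum_{d\le D}\mathbb E\langle\mathsf S,\mathsf S'\rangle^d/d!$, where $\mathsf S'$ is an independent copy (Kunisky, Wein and Bandeira, 2019, Theorem 2.6). Conditionally on $F$, this quantity is
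$$\mathcal L_D=\sum_{d\le D}\frac{\mathbb E(u^Tu')^d\ \mathbb E\,\Xi^d}{d!},\qquad\Xi:=w^TF^TFw' .$$
By the Cauchy–Schwarz inequality, the claim holds with $(\mathcal L_D-1)^{1/2}$ in place of $o(1)$.

For fixed $x$ and $1\le d\le D$, we have $\|v^Tx\|_{L_d}\le\min(1,\sqrt{d/q})\|x\|_2\le\tau\|x\|_2$. Split $w$ and $w'$ into their two components. On the event $\|F\|^2\le4n$, the four resulting terms give
$$\|\Xi\|_{L_d}\le4nw_2^2\,(1+2\sqrt\tau+1)\le16\kappa\log p .$$
Hence $\mathcal L_D\le\mathbb E\,p^{16\kappa u^Tu'}$. For $x\ge0$,
$$\mathbb E(1+x)^{u^Tu'}=\sum_jx^j\,\mathbb E\binom{u^Tu'}{j}\le\sum_jx^j\binom sj\Big(\frac sm\Big)^j\le e^{xs^2/m}.$$
Since $p^{16\kappa}\le n^{\eta/2}$, we conclude that $\mathcal L_D\le\exp(n^{-\eta/2})\to1$. $\square$

**Proof of Theorem 3.**

*Sufficiency.* Take $t=\max(1,\lfloor q/\log p\rfloor)$. Then $D\ge q/2$, and (2) holds. In $\mathcal G(R)$, the columns of $X_{-J}/3$ are w.h.p. normalized, and this rescaling replaces $R$ by $3R$. Conditionally on $X_{-J}$, Theorem 2 applies with $\Psi\succeq I/4$ and w.h.p. $\|\Sigma_J\|\le9$. So $\hat c\ge1/7$ w.h.p. Now apply Theorem 1 conditionally on $X$. The matrix $H:=M/\hat\sigma$ has the required singular values, by (5), (8) and $\|M\|\le\|X_J\|$.

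*Necessity.* Suppose $\omega\ge c\sqrt q$ along a subsequence. Repeat the preceding proof with $\tau=1$ and with $v$ fixed, equal to plus or minus the first unit vector. Now $|\Xi|\le16\kappa\log p$ surely on the event $\|F\|^2\le4n$, so the bound on $\mathcal L_D$ holds for $D=\infty$.

The quantity $\mathcal L_\infty$ is the conditional second moment of the likelihood ratio. Both mixtures over $u$ are therefore within $o(1)$ of $\mathbb P_0$ in total variation. They have $\beta_J^0=\pm\theta$ for a fixed $\theta$ with $n\|\theta\|_2^2\ge c\,\omega$.

Given a regular procedure, put
$$S_j:=\big(\|H(\hat b-j\theta)\|_2^2-q\big)/\sqrt q,\qquad j=-1,0,1.$$
Under $\mathbb P_0$, each $S_j$ is within $o(1)$ of $(\chi_q^2-q)/\sqrt q$ in Kolmogorov distance. The latter has mean zero and variance two. So along a further subsequence, $(S_{-1},S_0,S_1)$ converges in law to a vector with mean zero. But w.h.p.
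$$S_1+S_{-1}-2S_0=2\|H\theta\|_2^2/\sqrt q\ge c>0,$$
which is a contradiction. $\square$

**Proof of Lemma 3.** We may assume $h\le q$.

We first symmetrize the procedure. Draw a uniformly distributed orthogonal matrix $O$, run the procedure with $X_JO$ in place of $X_J$, and replace its output $(\hat b,H)$ by $(O\hat b,HO^T)$. The class $\mathcal G(R)$ is invariant under these rotations, so the new procedure is regular.

Write $T(\theta):=\|H(\hat b-\theta)\|_2^2$. Let $g$ be $H^TH\hat b$ normalized to unit length, or zero if that vector vanishes. Under $\mathbb P_{w,u}$, the law of the data is invariant under all orthogonal maps of the group variables that fix $w_1$. By the symmetrization, so is the law of $g$.

Run the procedure independently on the two halves of the sample, obtaining $g$ and $g'$. Reject if $|T(0)-q|>\sqrt{hq}$ in either half, or if $g^Tg'>\sqrt{h/q}$.

Under $\mathbb P_0$, the first event has vanishing probability by regularity. So has the second, because $\mathbb E(g^Tg')^2\le1/q$.

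Under an alternative with $\beta_J^0=\theta$, w.h.p. $|T(\theta)-q|\le\sqrt{hq}$ in both halves. If the first criterion does not reject, then in each half, w.h.p.,
$$2\theta^TH^TH\hat b=\|H\theta\|_2^2+T(0)-T(\theta)\ge\|H\theta\|_2^2-2\sqrt{hq}\ge cn\|\theta\|_2^2 ,$$
while $\|H^TH\hat b\|_2\le\|H\|\sqrt{T(0)}\le C\sqrt{nq}$. The components of $g$ and $g'$ along $\theta$ then have product at least $cn\|\theta\|_2^2/q\ge ch/\sqrt q$.

By (12), $\theta$ is parallel to $w_1$. The components orthogonal to $\theta$ are thus independent and rotation invariant, and their inner product has second moment at most $1/(q-1)$. So the test rejects w.h.p. $\square$

**Proof of Theorem 5.** Suppose we are given a $(q+1)\times m$ matrix $G$ equal to $\mu u^T$ plus standard normal noise, where $\mu=(\mu_1,\mu_2)\in\mathbb R^q\times\mathbb R$. Draw independent standard normal matrices $F$ of size $2n\times(q+1)$ and $G'$ of size $2n\times m$. W.h.p. $\|F\|^2\le4n$, and we then set
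$$(X_J,Y):=F,\qquad X_{-J}:=\frac{FG}{2\sqrt n}+\Big(I-\frac{FF^T}{4n}\Big)^{1/2}G' .$$
Given $F$, this is exactly (10) with $w=\mu/(2\sqrt n)$. By (11), (12) and Lemma 3, we can distinguish $\mu=0$, in time $2\mathcal T+n^{O(1)}$, from any sequence with
$$s\|\mu\|_2^2\le n,\qquad s|\mu_2|\le R\sqrt n,\qquad\frac{s^2\mu_2^2\|\mu_1\|_2^2}{n\sqrt q}\to\infty .\tag{17}$$

(i) The matrix of samples has this form, with $\mu\sim\mathcal N_{q+1}(0,\vartheta I)$. W.h.p. both $\|\mu_1\|_2^2$ and $\|\mu\|_2^2$ are of order $\vartheta q$, and $h^{-1/8}\le|\mu_2|/\sqrt\vartheta\le h^{1/4}$. Also $s\sqrt\vartheta\le R\sqrt n\,h^{-1/4}$, with asymptotic equality.

So the second condition in (17) holds, and the ratio in the third is at least $ch^{1/4}$. The first holds because $s\vartheta q\le n^{1/2}q^{3/4}h^{1/4}=o(n)$.

(ii) Put $\ell:=\log n$. Take a bipartite graph with parts of sizes $q$ and $m$, and planted sizes $k_1:=\lfloor\sqrt q/\ell\rfloor$ and $k_2=s:=\lfloor\ell^4\sqrt n\rfloor$. These sizes are covered by the conjecture.

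We turn edges into Gaussian variables following Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). Let $\varphi$ be the standard normal density on $\mathbb R^2$. Let $\varphi_1$ be the density of $\mathcal N_2((1/\ell,1/\ell),I)$, conditioned on $x_1+x_2\le\ell/2$. For large $n$ we have $\varphi_1\le2\varphi$, and the conditioning removes mass at most $e^{-\ell^2/20}=o(1/(qm))$.

By rejection sampling, replace each edge by a draw from $\varphi_1$ and each non-edge by a draw from $2\varphi-\varphi_1$. A fair bit is thereby mapped to the law $\varphi$. Up to $o(1)$ in total variation, we obtain two $q\times m$ matrices with independent standard normal noise. Their common mean is zero if nothing is planted. Otherwise it is $\ell^{-1}au^T$, where $a$ and $u$ are the indicator vectors of the planted vertices.

Form $G$ from the first matrix and one extra row, which is $q^{-1/2}$ times the sum of the rows of the second. Then
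$$\|\mu_1\|_2^2=k_1/\ell^2\sim\sqrt q/\ell^3,\qquad\mu_2=k_1/(\ell\sqrt q)\sim\ell^{-2},\qquad\mu_2\le\ell^{-2}.$$
Hence $s\|\mu\|_2^2\le C\ell\sqrt{nq}=o(n)$ and $s\mu_2\le\ell^2\sqrt n\le R\sqrt n$. The ratio in (17) is asymptotic to $\ell$. A polynomial $\mathcal T$ would thus contradict the conjecture. $\square$
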